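# Tight Stability Thresholds for the Cost-Plus-Consensus Error in the Multi-Input Mean-Field Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decentralized policy gradient for the mean-field linear quadratic regulator (LQR) comes with a guarantee on a surrogate error: each agent's policy is scored as if everyone used it, and a consensus penalty is added. We determine how small this error must be before it controls the population in which the agents run their different policies together. Fix a stabilizable system with positive definite costs, at least two independent inputs, and centered i.i.d. initial states. For a network of $n$ agents with Laplacian $\mathcal L$, let $\Gamma$ be the largest diagonal entry of $(\mathcal L+I/n)^{-1}$. If the error is below $c\,\Gamma^{-1/3}$, the true excess cost per agent is at most a constant times the error. On every network with $\Gamma$ large enough, an error of $C\,\Gamma^{-1/3}$ is compatible with infinite true cost. The constants depend only on the system. With unit weights, the threshold has order $n^{-1/6}$ on a circle and $(\log n)^{-1/3}$ on a planar grid. With a single input it does not decay. For the relative error, we also find the worst-case threshold over multi-input systems with given dimensions and a given bound on the mismatch between their local and mean-field input costs. That formula is tight up to absolute constants, and asymptotically exact as the population and the state dimension grow.

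**Keywords:** Multi-Agent Reinforcement Learning, Decentralized Learning, Mean-Field Control, Stability Thresholds

## 1. Introduction

Mean-field structure makes cooperative control of a large population tractable. For exchangeable linear agents with quadratic costs, the optimal policy consists of two gains, however many agents there are (Arabneydi and Mahajan, 2016). A local gain acts on an agent's deviation from the mean state, and a mean-field gain acts on the mean. Liu, Yang, Lu and Wang (2020) proposed MF-DPGM, in which every agent keeps its own copy of the two gains and exchanges it with its neighbors. Their main theorem gives an $O(1/t)$ rate for the average cost error of these copies plus their consensus error.

**Motivation of the coupled cost.** That error evaluates each copy in two decoupled regulator problems. The decoupling is exact when all agents use the same gains. During learning they do not, and every agent's gains affect the mean that all the others observe. The natural improvement of the theorem is therefore a guarantee on the cost that the population really pays. We find how far this improvement can go.

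Our contributions are the following.

1. For every fixed system with at least two independent inputs, we locate the error below which such a guarantee holds, up to constants depending on the system. It is $\Gamma^{-1/3}$, where $\Gamma$ is a Green function of the network. Below this level, any rate for the surrogate error transfers to the true cost per agent.
2. For each such system and each network with large $\Gamma$, we construct a matching example with infinite cost, in which every policy is stabilizing when used by all. With one input, the threshold stays bounded away from zero.
3. We determine the best threshold on the average relative error that depends only on the population size, the dimensions and one condition number, again for two or more inputs.

**Related Work.** Global convergence of policy gradient is known for a single LQR (Fazel et al., 2018) and for a mean-field LQR with one shared policy (Carmona et al., 2019). Gagrani et al. (2020) bound the regret of a mean-field team whose agents of each type share their gains. In federated LQR the gains differ, but the plants are uncoupled (Wang et al., 2023). Liu et al. (2020) is the closest work. To our knowledge, no earlier result relates its error to the coupled cost with explicit dependence on the population or the network. We use its model and its error measure, but none of its theorems.

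Several of our tools are classical. Frequency-wise stability tests for heterogeneous networks appear in Lestas and Vinnicombe (2006). The norm bound in Lemma C.3 is essentially the relative error bound of model reduction (Green, 1988; Zhou, 1995); see also Green and Anderson (1989) on phase errors. We prove it in a stronger path-length form, which is needed for the exact constant. Removing one state at a time, and separating time scales to make such bounds tight, are ideas from that literature (Enns, 1984; Zhou et al., 1996).

**Notations.** We write $\operatorname{avg}$ for the average over $i\in[n]$, $\dagger$ for the conjugate transpose, $|v|_X^2=v^\dagger Xv$, and $\mathbf e_j$ for the standard basis. For a transfer function, $\|\cdot\|_\infty$ is the supremum of the operator norm over $|z|\ge1$, and $\|\cdot\|_2$ is the normalized $L^2$ norm on the unit circle. Constants hidden in $\lesssim$ depend only on the system.

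## 2. Problem Formulation

There are $n\ge2$ agents with states in $\mathbb R^d$ and inputs in $\mathbb R^m$. With $\bar x_t=\operatorname{avg}x_t^{(i)}$, the dynamics and the team cost are

$$x_{t+1}^{(i)}=Ax_t^{(i)}+Bu_t^{(i)}+\bar A\bar x_t+w_t^{(i)},\qquad J=\mathbb E\sum_{t\ge0}\gamma^t\sum_{i=1}^n\Big(|x_t^{(i)}|_Q^2+|u_t^{(i)}|_R^2+|\bar x_t|_{\bar Q}^2\Big).\tag{2.1}$$

Here $\gamma\in(0,1)$ and the noises are independent $N(0,I)$. The initial states are i.i.d. and centered, with covariance $\Sigma_0$. A *profile* $\boldsymbol\Theta$ gives agent $i$ a pair $\Theta^{(i)}=(M^{(i)},N^{(i)})$, which it uses as

$$u_t^{(i)}=M^{(i)}y_t^{(i)}+N^{(i)}\bar x_t,\qquad y_t^{(i)}=x_t^{(i)}-\bar x_t.\tag{2.2}$$

Under linear feedback each noise acts as a new initial state. So $J$ is unchanged if we multiply $A,\bar A,B$ by $\sqrt\gamma$, remove the noise and the discount, and replace $\Sigma_0$ by $\Sigma=\Sigma_0+\frac{\gamma}{1-\gamma}I$. We use this form from now on. A profile is *stable* if its closed-loop matrix on $\mathbb R^{nd}$ has spectral radius below one. For $Q\succ0$, this is equivalent to $J(\boldsymbol\Theta)<\infty$.

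When all agents agree, the problem splits into the local regulator $(A,B,Q,R)$ and the mean-field regulator $(A+\bar A,B,Q+\bar Q,R)$. For the first, let $F_M=A+BM$, and let $P_M$ be the cost matrix of a stabilizing gain $M$. Write $M_*,F_*,P_*$ for the optimal ones, and put $H=R+B^\top P_*B$. The Riccati equation says that

$$|x|_Q^2+|u|_R^2+|Ax+Bu|_{P_*}^2-|x|_{P_*}^2=|u-M_*x|_H^2 .\tag{2.3}$$

The cost gap is $g(M)=\operatorname{Tr}\Sigma(P_M-P_*)$, and it is $+\infty$ if $M$ is not stabilizing. The corresponding mean-field objects are $\bar F_N,\bar P_N,N_*,\bar F_*,\bar P_*,\bar H,\bar g$. The optimal cost $J_*$ is attained when everyone uses $(M_*,N_*)$.

For a graph with edge weights $\sigma_{ij}^2$, the surrogate error is

$$\mathcal E(\boldsymbol\Theta)=\operatorname{avg}\big[g(M^{(i)})+\bar g(N^{(i)})\big]+\sum_{i\sim j}\sigma_{ij}^2\|\Theta^{(i)}-\Theta^{(j)}\|_F^2 .\tag{2.4}$$

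This is the error in Theorem 4.2 of Liu et al. (2020), summed over the two gains. We have dropped a factor $1-1/n$ in front of $g$, which affects only constants.

## 3. The Approach and Construction

We compare each gain with the optimum through the $m\times m$ transfer functions

$$U_M(z)=I-(M-M_*)(z-F_*)^{-1}B,\qquad \bar U_N(z)=I-(N-N_*)(z-\bar F_*)^{-1}B.\tag{3.1}$$

Put $Z_i=U_{M^{(i)}}^{-1}\bar U_{N^{(i)}}$ and $Z=\operatorname{avg}Z_i$. By Lemma A.1, a profile of stabilizing gains is stable exactly when $Z(z)$ is nonsingular for all $|z|\ge1$. The two errors of an agent are thus multiplied in the stability test, while (2.4) only adds them.

**Communication Structure and the Green Function.** Let $\mathcal L$ be the weighted Laplacian. The graph need not be connected. Define

$$\mathcal Q(h)=\operatorname{avg}h_i^2+\sum_{i\sim j}\sigma_{ij}^2(h_i-h_j)^2,\qquad \Gamma=\max_i\big[(\mathcal L+I/n)^{-1}\big]_{ii}=\max_{h\ne0}\frac{\max_ih_i^2}{\mathcal Q(h)}.\tag{3.2}$$

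The last equality follows from the Cauchy–Schwarz inequality. We have $1\le\Gamma\le n$.

### 3.1 The Destabilizing Profile

The construction has three steps.

**Localization:** Take a maximizer $h$ in (3.2), scaled to have peak one.

**Mean-field gains:** Move agent $i$ a distance of order $\Gamma^{1/3}h_i$ along an unbounded path of stabilizing gains. Such a path exists because there are two inputs.

**Local gains:** Near the peak of $h$, move one closed-loop pole toward $1$, until the average local cost gap has order $\Gamma^{-1/3}$.

For a concrete case, take $A=\bar A=\bar Q=0$, $B=Q=R=I_2$ and no edges. All agents use the optimal gains, which are zero, except one who uses

$$M=\begin{pmatrix}0&1\\0&1-n^{-2/3}\end{pmatrix},\qquad N=\begin{pmatrix}0&0\\4n^{1/3}&0\end{pmatrix}.$$

Both gains are stabilizing and have cost $O(n^{2/3})$, so $\mathcal E=O(n^{-1/3})$. This agent's state evolves by $(1-\frac1n)M+\frac1nN$. The characteristic polynomial of that matrix takes the value $\frac1n-3(1-\frac1n)n^{-2/3}<0$ at $1$, so the team cost is infinite.

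## 4. Theoretical Results and Analysis

All systems below satisfy the following condition.

**Condition 4.1.** The pairs $(A,B)$ and $(A+\bar A,B)$ are stabilizable, $B$ has full column rank, $Q,R\succ0$, and $\bar Q\succeq0$.

**Theorem 4.2.** For each system there are constants $c,C,\Gamma_0>0$ such that the following hold for every $n\ge2$ and every weighted graph.

(a) If $\mathcal E(\boldsymbol\Theta)\le c\,\Gamma^{-1/3}$, then $\boldsymbol\Theta$ is stable and
$$\frac{J(\boldsymbol\Theta)-J_*}{n}\le C\,\mathcal E(\boldsymbol\Theta).\tag{4.1}$$
When $m=1$, the hypothesis $\mathcal E(\boldsymbol\Theta)\le c$ suffices.

(b) If $m\ge2$ and $\Gamma\ge\Gamma_0$, there is a profile with $\mathcal E(\boldsymbol\Theta)\le C\,\Gamma^{-1/3}$ and $J(\boldsymbol\Theta)=\infty$.

*Proof.* See Appendix C.2. □

Suppose an algorithm guarantees $\mathcal E\le K/t$ after $t$ iterations. Part (a) gives the same rate for the true cost once $t$ exceeds a constant times $K\Gamma^{1/3}$. In the setting of (b), no argument using only this guarantee can give even finite cost at a smaller order of $t$.

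**Corollary 4.3.** Fix a system with $m\ge2$ and use unit weights. As $n\to\infty$, the infimum of $\mathcal E$ over unstable profiles has the following order.

| Network | Order of $\Gamma$ | Threshold |
|---|---|---|
| No edges | $n$ | $n^{-1/3}$ |
| Circle | $\sqrt n$ | $n^{-1/6}$ |
| Square grid | $\log n$ | $(\log n)^{-1/3}$ |
| Cubic grid of fixed dimension at least 3 | $1$ | bounded away from $0$ |
| Spectral gap bounded below (e.g. complete) | $1$ | bounded away from $0$ |

*Proof.* See Appendix C.2. □

The spectral gap vanishes on all of these grids, yet the threshold vanishes only in dimensions one and two.

The constants above depend on the system, which a model-free learner does not know. We therefore also ask for a threshold that holds across systems. The *relative error* $\varepsilon_i$ of agent $i$ is the least $\varepsilon$ such that

$$P_{M^{(i)}}\preceq(1+\varepsilon)P_*,\qquad \bar P_{N^{(i)}}\preceq(1+\varepsilon)\bar P_* .$$

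Equivalently, if everyone adopted its policy, the cost from every initial state would be within a factor $1+\varepsilon_i$ of optimal. The *mismatch* of a system is the ratio of the largest to the smallest eigenvalue of $\bar H^{-1}H$. Let $\varepsilon^*(n,d,m,\kappa)$ be the infimum of $\operatorname{avg}\varepsilon_i$ over all unstable profiles of all systems with mismatch at most $\kappa$.

**Theorem 4.4.** Let $n\ge2$, $2\le m\le d$ and $\kappa>1$. Put

$$\xi=\frac{\sqrt n}{\kappa^{1/4}},\qquad \varrho(\xi)=\min\{|w|:w\in\mathbb C,\ \operatorname{Im}e^w=\xi\},\qquad \Upsilon=\sinh\frac{\varrho(\xi)}{2d}.$$

Then
$$\frac{\Upsilon^2}{16\,n}\le\varepsilon^*\le\frac{80\,\Upsilon^2}{n},\tag{4.2}$$
and $\varepsilon^*=(1+o(1))\Upsilon^2/n$ as $\min\{n,d\}\to\infty$, uniformly in $m$ and $\kappa$. The upper bounds use profiles in which all agents but one are exactly optimal. Adding the consensus term of any fixed weighted graph to $\operatorname{avg}\varepsilon_i$ leaves the infimum unchanged.

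*Proof.* See Appendix C.4. □

Since $\log(1+\xi)\le\varrho(\xi)\le\log(1+2\xi)$, there are three regimes. The threshold has order $1/(d^2\sqrt\kappa)$ for $\xi\le2$, order $\log^2\xi/(nd^2)$ for $2\le\xi\le e^d$, and order $\xi^{1/d}/n$ beyond that. For fixed $d$ and $\kappa$ it decays as $n^{-1+1/(2d)}$, faster than the threshold of any one system.

## 5. Conclusion

For a fixed multi-input system, the cost-plus-consensus error controls the true cost below order $\Gamma^{-1/3}$. For large $\Gamma$ it cannot certify stability above that order. The obstruction is that an agent's local and mean-field errors multiply. These results concern what the error can certify, for any algorithm. We do not claim that the iterates of MF-DPGM visit our examples.

## References

J. Arabneydi and A. Mahajan. Linear quadratic mean field teams: Optimal and approximately optimal decentralized solutions. arXiv:1609.00056, 2016.

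P. Brunovský. A classification of linear controllable systems. *Kybernetika*, 6, 1970.

J. Bu, A. Mesbahi, and M. Mesbahi. On topological and metrical properties of stabilizing feedback gains: The MIMO case. arXiv:1904.02737, 2019.

R. Carmona, M. Laurière, and Z. Tan. Linear-quadratic mean-field reinforcement learning: Convergence of policy gradient methods. arXiv:1910.04295, 2019.

D. F. Enns. Model reduction with balanced realizations: An error bound and a frequency weighted generalization. *IEEE Conference on Decision and Control*, 1984.

M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

M. Gagrani, S. Sudhakara, A. Mahajan, A. Nayyar, and Y. Ouyang. Thompson sampling for linear quadratic mean-field teams. arXiv:2011.04686, 2020.

M. Green. A relative error bound for balanced stochastic truncation. *IEEE Transactions on Automatic Control*, 33, 1988.

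M. Green and B. D. O. Anderson. Model reduction by phase matching. *Mathematics of Control, Signals, and Systems*, 2:221–263, 1989.

I. Lestas and G. Vinnicombe. Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems. *IEEE Transactions on Automatic Control*, 51, 2006.

L. Liu, Z. Yang, Y. Lu, and Z. Wang. Decentralized policy gradient method for mean-field linear quadratic regulator with global convergence. 2020.

H. Wang, L. F. Toso, A. Mitra, and J. Anderson. Model-free learning with heterogeneous dynamical systems: A federated LQR approach. arXiv:2308.11743, 2023.

K. Zhou. Frequency-weighted $L_\infty$ norm and optimal Hankel norm model reduction. *IEEE Transactions on Automatic Control*, 40, 1995.

K. Zhou, J. C. Doyle, and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

## Appendix A. The Coupled Population with Reparametrized States

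Let $M$ be stabilizing, and put $\Delta=M-M_*$ and $T_M(z)=\Delta(z-F_M)^{-1}$. Direct multiplication gives

$$(z-F_M)(z-F_*)^{-1}B=BU_M,\qquad \det U_M=\frac{\det(z-F_M)}{\det(z-F_*)},\qquad U_M^{-1}=I+T_MB.\tag{A.1}$$

The first two identities hold for every $M$. By (2.3), the matrix $X=P_M-P_*$ satisfies

$$X=F_M^\top XF_M+\Delta^\top H\Delta.\tag{A.2}$$

Given a profile, put $\Delta_i=M^{(i)}-M_*$, $\bar\Delta_i=N^{(i)}-N_*$ and $\bar u=\operatorname{avg}u^{(i)}$. The deviations from optimal control are $\omega=\bar u-N_*\bar x$ and $v^{(i)}=u^{(i)}-\bar u-M_*y^{(i)}$. In these variables the closed loop reads

$$\begin{aligned}\bar x_{t+1}&=\bar F_*\bar x_t+B\omega_t,& y^{(i)}_{t+1}&=F_{M^{(i)}}y^{(i)}_t-B(\omega_t-\bar\Delta_i\bar x_t),\\ v_t^{(i)}&=\Delta_iy_t^{(i)}-(\omega_t-\bar\Delta_i\bar x_t),&\operatorname{avg}v_t^{(i)}&=0.\end{aligned}\tag{A.3}$$

For a stable profile, summing (2.3) and its mean-field counterpart gives

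$$\frac{J-J_*}{n}=\mathbb E\sum_{t\ge0}\Big(\operatorname{avg}|v_t^{(i)}|_H^2+|\omega_t|_{\bar H}^2\Big).\tag{A.4}$$

**Lemma A.1** (Stability test). Suppose every $M^{(i)}$ and $N^{(i)}$ is stabilizing. A number $z$ with $|z|\ge1$ is a closed-loop eigenvalue if and only if $\det Z(z)=0$. In particular, $\det Z(1)<0$ implies instability.

*Proof.* For a trajectory proportional to $z^t$, (A.3) and (A.1) give

$$\bar x=(z-\bar F_*)^{-1}B\omega,\qquad y^{(i)}=-(z-F_{M^{(i)}})^{-1}B\bar U_{N^{(i)}}\omega,\qquad v^{(i)}=-Z_i\omega .$$

An eigenvector therefore has $\omega\ne0$ and $Z\omega=0$.

Conversely, given such an $\omega$, define $\bar x,y^{(i)},v^{(i)}$ by these formulas. Then $\bar x\ne0$. Also $(z-F_*)y^{(i)}=Bv^{(i)}$, so $\operatorname{avg}y^{(i)}=0$. The controls (2.2) equal $v^{(i)}+M_*y^{(i)}+\omega+N_*\bar x$, and their mean is $\omega+N_*\bar x$. Hence $x^{(i)}=\bar x+y^{(i)}$ is an eigenvector.

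Finally, $\det Z$ is real and continuous on $[1,\infty)$ and tends to $1$ at infinity. □

## Appendix B. Proof Sketch

**Geometry of cost functions.** In a fixed system, $U_M^{-1}$ grows at most linearly in the cost gap, while $\bar U_N$ grows at most as its square root. The network bounds the largest mean-field deviation by order $\sqrt{\Gamma\mathcal E}$. The product term in $Z$ is thus at most of order $\mathcal E\sqrt{\Gamma\mathcal E}$, which explains the exponent $1/3$. Lemma C.2 shows that every multi-input system attains both growth rates.

**Bounds across systems.** We factor $U_M(z)$ into $d$ rank-one updates, each controlled by the relative error. Conversely, we approximately realize prescribed products of rank-one updates by regulators with $d$ separated time scales.

## Appendix C. Detailed Proof of Main Results

### C.1 Lemmas for the Geometry of Cost Functions

**Lemma C.1** (Growth bounds). For a stabilizing $M$, with $\Delta=M-M_*$ and $g=g(M)$,

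$$\|\Delta\|_F^2+\|T_M\|_2^2\lesssim g,\qquad \|U_M-I\|_\infty\lesssim\|\Delta\|_F,\qquad \|U_M^{-1}-I\|_\infty\lesssim\sqrt g+g .$$

If $m=1$, then also $\|U_M\|_\infty\lesssim1$. The same bounds hold for the mean-field regulator.

*Proof.* The first bound follows from (A.2) and Parseval's identity, and the second from (3.1).

For the third, the maximum principle lets us take $|z|=1$. Let $|v|=1$ and $x=(z-F_M)^{-1}Bv$, so that $(U_M^{-1}-I)v=\Delta x$. By (A.2),

$$|\Delta x|_H^2=|x|_X^2-|zx-Bv|_X^2\le2|x|_X|Bv|_X\lesssim g|x|.$$

Since $x=(z-F_*)^{-1}B(v+\Delta x)$, we get $|\Delta x|^2\lesssim g(1+|\Delta x|)$. This gives the third bound.

If $m=1$, then $U_M$ is the ratio of determinants in (A.1). Its numerator is at most $2^d$ in modulus on the unit circle. □

**Lemma C.2** (Extremal paths). Let $m\ge2$. There are Lipschitz paths of stabilizing gains $N(t)$, $t\ge0$, and $M(s)$, $s>0$, and real matrices $Y,\Pi$, with the following properties.

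1. $N(0)=N_*$, $\ \bar g(N(t))\lesssim t^2$, and $\|\bar U_{N(t)}(1)-tY\|\lesssim1$.
2. $M(s)=M_*$ for $s\ge\frac12$. For $s\le\frac12$, we have $g(M(s))\lesssim1/s$ and $\|U_{M(s)}(1)^{-1}-\Pi/s\|\lesssim1$.
3. $\Pi$ has rank one and $\operatorname{Tr}(\Pi Y)<0$.

*Proof.* The stabilizing gains of $(A,B)$ form an open connected set (see Bu et al., 2019). Indeed, this set is the image under $(W,L)\mapsto LW^{-1}$ of the convex set defined by $W\succ0$ and $W\succ(AW+BL)W^{-1}(AW+BL)^\top$. Any two stabilizing gains are therefore joined by a polygonal path of stabilizing gains. On such a compact path, (A.2) gives $g\lesssim\|\Delta\|_F^2$. The same holds for the mean-field regulator. So it suffices to construct $N(t)$ for $t\ge1$ and $M(s)$ for small $s$.

*The mean-field path.* The canonical form of Brunovský (1970) provides a gain $N_0$ and a basis $f_1,\dots,f_m$ of $\mathbb R^m$ with the following property. The matrix $G=\bar F_{N_0}$ is nilpotent on the controllable subspace, and the nonzero vectors $G^kBf_j$ form a basis of that subspace. By stabilizability, $G$ is stable.

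Choose $\delta\in\mathbb R^d$ with $\delta^\top Bf_1=1$ that annihilates the other basis vectors, and set $D=f_2\delta^\top$. Then $DG^kBD=0$ for all $k\ge0$. For $N(t)=N_0+tD$ this gives

$$\bar F_{N(t)}^k=G^k+t\sum_{a+b=k-1}G^aBDG^b .$$

So $N(t)$ is stabilizing for every real $t$. Both the states and the controls are affine in $t$, so the cost is quadratic in $t$.

Put $Y=-D(I-\bar F_*)^{-1}B$. Then $\bar U_{N(t)}(1)-tY$ is constant. By (A.1), the matrices $(I-\bar F_*)^{-1}B$ and $(I-G)^{-1}B$ have the same range. Since $\delta^\top(I-G)^{-1}Bf_1=1$, we have $Y\neq0$.

*The local path.* By pole placement, choose $M_0$ so that $F_{M_0}$ has a simple eigenvalue $1$ and all other eigenvalues in the open unit disk. By (A.1) and the injectivity of $B$, the matrix $U_{M_0}(1)$ has rank $m-1$. Its adjugate is $ab^\top$, where $a$ and $b$ span its right and left kernels.

The affine map $M\mapsto U_M(1)$ is onto $\mathbb R^{m\times m}$, because $(I-F_*)^{-1}B$ is injective. Multiplying $U_{M_0}(1)$ on both sides by matrices near $I$ moves $a$ and $b$ to any nearby directions. Each such product equals $U_M(1)$ for some $M$ near $M_0$, and $F_M$ keeps the stated spectral property. Since $Y\ne0$, we may therefore assume $b^\top Ya\ne0$.

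By surjectivity again, there is $E$ such that $M(s)=M_0+sE$ satisfies $\det U_{M(s)}(1)=s+O(s^2)$. Hence $U_{M(s)}(1)^{-1}=\Pi/s+O(1)$ with $\Pi=ab^\top$. By (A.1), the simple eigenvalue moves to $1-c's+O(s^2)$ with $c'>0$. Its spectral projection stays bounded, and the other eigenvalues stay away from the unit circle. Thus $\|F_{M(s)}^k\|\lesssim(1-c's/2)^k$ for small $s$, and $g(M(s))\lesssim1/s$.

Finally, replace $D$ by $-D$ if necessary to make $\operatorname{Tr}(\Pi Y)=b^\top Ya$ negative. □

### C.2 Proof of Theorem 4.2 and Corollary 4.3

*Part (a): stability.* We may assume $\mathcal E\le1$. Put $g_i=g(M^{(i)})$ and $\nu_i=\|\bar\Delta_i\|_F$. By Lemma C.1, $\operatorname{avg}(g_i+\nu_i^2)\lesssim\mathcal E$. By the triangle inequality, also $\mathcal Q(\nu)\lesssim\mathcal E$. So (3.2) gives $\max_i\nu_i\lesssim\sqrt{\Gamma\mathcal E}$. Lemma C.1 also gives

$$\|Z_i-I\|_\infty\lesssim\sqrt{g_i}+g_i+\nu_i+\sqrt{g_i}\,\nu_i+g_i\|\bar U_{N^{(i)}}-I\|_\infty .$$

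Therefore $\operatorname{avg}\|Z_i-I\|_\infty\lesssim\sqrt{\mathcal E}+\mathcal E^{3/2}\Gamma^{1/2}$. If $m=1$, the last summand is $\lesssim g_i$, and the average is $\lesssim\sqrt{\mathcal E}$. In either case, a small $c$ makes the average at most $\frac12$. Then

$$\|Z^{-1}\|_\infty\le2,\qquad \sum_i\|Z_i\|_\infty\le\tfrac32n,\tag{C.1}$$

and the profile is stable by Lemma A.1.

*Part (a): the true cost.* Write $\hat v(z)=\sum_tv_tz^{-t-1}$ and $T_i=T_{M^{(i)}}$. Transforming (A.3) gives $\hat v^{(i)}=\alpha_i-Z_i\hat\omega$, where

$$\alpha_i=T_ix_0^{(i)}+S_i\bar x_0,\qquad S_i=(I+T_iB)\bar\Delta_i(z-\bar F_*)^{-1}-T_i .$$

We have $\|S_i\|_2\lesssim\sqrt{g_i}+\nu_i+\sqrt{g_i}\,\nu_i$, so $\sum_i\|S_i\|_2\lesssim n\sqrt{\mathcal E}$. The initial states are independent and centered, and $\mathbb E|\bar x_0|^2\lesssim1/n$. Hence

$$\operatorname{avg}\mathbb E\|\alpha_i\|_2^2\lesssim\operatorname{avg}g_i+\frac1{n^2}\Big(\sum_i\|S_i\|_2\Big)^2\lesssim\mathcal E,$$

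$$\mathbb E\|\operatorname{avg}\alpha_i\|_2^2\lesssim\frac1{n^2}\sum_ig_i+\frac1n\big(\operatorname{avg}\|S_i\|_2\big)^2\lesssim\frac{\mathcal E}n .$$

Since $\operatorname{avg}\hat v^{(i)}=0$, we have $\hat\omega=Z^{-1}\operatorname{avg}\alpha_i$. By (C.1), $\mathbb E\|\hat\omega\|_2^2\lesssim\mathcal E/n$ and

$$\operatorname{avg}\mathbb E\|Z_i\hat\omega\|_2^2\le\tfrac1n\big(\tfrac32n\big)^2\,\mathbb E\|\hat\omega\|_2^2\lesssim\mathcal E .$$

Now (A.4) and Parseval's identity give (4.1).

*Part (b).* Choose $h$ with $\max_i h_i=1$ and $\mathcal Q(h)=1/\Gamma$. Truncation does not increase $\mathcal Q$, so we may take $0\le h\le1$. The set $\mathcal I=\{i:h_i>\frac12\}$ has at most $4n/\Gamma$ elements. For $\eta\in(0,\frac14]$, put

$$s_i=\max\{1-h_i,\eta\},\qquad \phi(\eta)=\frac1n\sum_{i\in\mathcal I}\frac{h_i}{s_i}.$$

The function $\phi$ is continuous, with $\phi(\frac14)\le16/\Gamma$ and $\phi(\eta)\ge1/(n\eta)$. Let $\Lambda=-2/\operatorname{Tr}(\Pi Y)$. For large $\Gamma$ we can therefore choose $\eta$ with $\phi(\eta)=\Lambda\Gamma^{-1/3}$. Set

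$$M^{(i)}=M(s_i),\qquad N^{(i)}=N(\Gamma^{1/3}h_i).$$

Agents outside $\mathcal I$ have $M^{(i)}=M_*$. By Lemma C.2 and $|s_i-s_j|\le|h_i-h_j|$,

$$\mathcal E\lesssim\phi(\eta)+(1+\Gamma^{2/3})\mathcal Q(h)\lesssim\Gamma^{-1/3}.$$

For $i\notin\mathcal I$, we have $Z_i(1)=I+O(\Gamma^{1/3}h_i)$. For $i\in\mathcal I$,

$$Z_i(1)=\big(\Pi/s_i+O(1)\big)\big(\Gamma^{1/3}h_iY+O(1)\big).$$

Average these expressions, using $\operatorname{avg}h_i\le\Gamma^{-1/2}$, $|\mathcal I|\le4n/\Gamma$ and $\frac1n\sum_{\mathcal I}1/s_i\le2\phi(\eta)$. The result is

$$Z(1)=I+\Lambda\Pi Y+O(\Gamma^{-1/6}).$$

Since $\Pi Y$ has rank one, $\det Z(1)=-1+O(\Gamma^{-1/6})$. For large $\Gamma$, Lemma A.1 shows that the profile is unstable. □

*Proof of Corollary 4.3.* Let $(\lambda_k,\varphi_k)$ be an orthonormal eigensystem of $\mathcal L$. Then

$$\Gamma=\max_i\sum_k\frac{n|\varphi_k(i)|^2}{1+n\lambda_k}.$$

With no edges, $\Gamma=n$. With spectral gap $\lambda_2>0$, we have $\Gamma\le1+1/\lambda_2$.

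Circles and grids have trigonometric eigenbases with $n|\varphi_k(i)|^2$ bounded. Since a maximum is at least the average, $\Gamma$ then has the order of $\sum_k(1+n\lambda_k)^{-1}$. On a grid of side $l$ and dimension $q$, the eigenvalues have order $|k|^2/l^2$ for $k\in\{0,\dots,l-1\}^q$. The circle behaves as $q=1$. The sum $\sum_k(1+l^{q-2}|k|^2)^{-1}$ has order $\sqrt n$ for $q=1$, $\log n$ for $q=2$, and $1$ for $q\ge3$. Now apply Theorem 4.2. □

### C.3 Lemmas for Bounds across Systems

Let $\psi(r)=\max_{|w|\le r}\operatorname{Im}e^w$. The ratio $\psi(r)/r$ is nondecreasing. To see this, note that at a maximizer $w$ the gradient of $\operatorname{Im}e^w$ has length $|e^w|\ge\psi(r)/r$. This bounds the lower right derivative of the continuous function $\psi$ from below. It follows that $\varrho=\psi^{-1}$ and that $\varrho(\xi)/\xi$ is nonincreasing.

Since $\psi(r)\le e^r-1$ and $|\log(1+\mathrm i\xi)|\le\operatorname{arsinh}\xi$, we have $\log(1+\xi)\le\varrho(\xi)\le\log(1+2\xi)$.

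**Lemma C.3** (Displacement bound). Let $P_M\preceq(1+\varepsilon)P_*$, $|z|\ge1$ and $r=2d\operatorname{arsinh}\sqrt\varepsilon$. Let $V$ be $U_M(z)$, its inverse, or the $H$-adjoint of either. For every $v\in\mathbb C^m$ we can write $Vv-v=\alpha v+v'$, with

$$|Vv-v|_H\le(e^r-1)|v|_H,\qquad|\alpha|\le e^r-1,\qquad|v'|_H\le\psi(r)|v|_H .$$

The same holds for the mean-field regulator, in the norm of $\bar H$.

*Proof.* Choose coordinates in which $H=I$ and $P_*=I$. Let $\ell(V)$ be the infimum of $\int\|\dot V_\tau V_\tau^{-1}\|\,d\tau$ over piecewise smooth paths of invertible matrices from $I$ to $V$. Concatenation gives $\ell(VV')\le\ell(V)+\ell(V')$. The paths $V_{1-\tau}V^{-1}$ and $(V_\tau^\dagger)^{-1}$ show that $\ell$ is invariant under inverses and adjoints.

*Step 1: it suffices to show $\ell(U_M(z))\le r$.* Let $|v|=1$. For $x\in\mathbb C^m$, put $a=\operatorname{Re}v^\dagger x$ and $\pi(x)=a+\mathrm i|x-av|$. The map $\pi$ is 1-Lipschitz and preserves norms. So $\log\pi(V_\tau v)$ moves at speed at most $\|\dot V_\tau V_\tau^{-1}\|$. If $\ell(V)\le r$, then $\pi(Vv)=e^w$ with $|w|\le r$. This gives $|Vv-v|=|e^w-1|$, and the decomposition holds with $\alpha=\operatorname{Re}e^w-1$ and $|v'|=\operatorname{Im}e^w$.

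*Step 2: two matrix inequalities.* By (2.3), $[F_*\ B]$ is a contraction, so $F_*F_*^\top+BB^\top\preceq I$. Add a small multiple of $P_M$ to $X=P_M-P_*$. Then (A.2) holds with $\succeq$, and $0\prec X\preceq\varepsilon'I$ with $\varepsilon'$ arbitrarily close to $\varepsilon$. Rotate the state coordinates so that $X$ is diagonal. Put

$$L=I-F_*/z,\qquad C=-\Delta/z,\qquad L'=L+BC=I-F_M/z .$$

Then $U:=U_M(z)=I+CL^{-1}B$, and

$$\begin{aligned}L+L^\dagger&=LL^\dagger+I-|z|^{-2}F_*F_*^\top\succ BB^\dagger,\\ XL'+L'^\dagger X&=L'^\dagger XL'+X-|z|^{-2}F_M^\top XF_M\succ C^\dagger C.\end{aligned}\tag{C.2}$$

*Step 3: induction.* We show that the two strict inequalities in (C.2) imply $\ell(U)\le2d\operatorname{arsinh}\sqrt{\varepsilon'}$. The case $d=0$ is trivial. Because $X$ is diagonal, both inequalities survive deletion of the last state coordinate. Let $L_1$ and $U_1$ be the matrices obtained after this deletion.

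The inequalities make $L$, $L'$ and their leading blocks invertible. So there are vectors $k,h,h_0$ with last entry one, and scalars $p,p'$, such that

$$k^\dagger L=p\,\mathbf e_d^\top,\qquad Lh_0=p\,\mathbf e_d,\qquad L'h=p'\mathbf e_d .$$

Put $b=k^\dagger B$ and $c=Ch$. Evaluating $k^\dagger L'h$ gives $p'=p+bc$. Testing (C.2) on $k$ and $h$ gives

$$|b|^2<2\operatorname{Re}p,\qquad|c|^2<2\varepsilon'\operatorname{Re}p'.\tag{C.3}$$

With $K=L_1^{-1}\oplus0$, block inversion gives $L^{-1}=K+h_0k^\dagger/p$. Also $h+KBCh=(I-KL)h=h_0$, so $U_1c=Ch_0$. Therefore

$$U=U_1+Ch_0b/p=U_1(I+cb/p).$$

If $b=0$ we are done. Otherwise, let $c_\tau$ run from $0$ to $c$ in the half-space $\operatorname{Re}(p+bc_\tau)>0$, and put $E_\tau=I+c_\tau b/p$. Then

$$\|\dot E_\tau E_\tau^{-1}\|=\frac{|\dot c_\tau||b|}{|p+bc_\tau|}\le\frac{|\dot c_\tau|}{\operatorname{Re}(p+bc_\tau)/|b|}.$$

The right side is the hyperbolic metric of the half-space. Taking a geodesic and using (C.3),

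$$\ell(I+cb/p)\le2\operatorname{arsinh}\frac{|b||c|}{2\sqrt{\operatorname{Re}p\operatorname{Re}p'}}\le2\operatorname{arsinh}\sqrt{\varepsilon'}.$$

This completes the induction. Now let $\varepsilon'\to\varepsilon$. □

For the converse, call $E=I+cb^\top$ *elementary with direction $b$* if $b,c\in\mathbb R^m$, $|b|=1$ and $\det E>0$. Its *price* is $\operatorname{pr}(E)=|c|^2/(4\det E)$. The inverse of $E$ is elementary, with the same direction and price.

**Lemma C.4** (Realization). Let $2\le m\le d$ and $\kappa>1$. Let $V=V_d\cdots V_1$ and $\bar V=\bar V_d\cdots\bar V_1$ be products of elementary matrices of price at most $\varepsilon$. Suppose that $V_1$ has direction $\mathbf e_2$, determinant at least one, and price at most $\varepsilon/4$. Put $D_\kappa=\operatorname{diag}(1,\sqrt\kappa,1,\dots,1)$. If

$$\det\big((n-1)I+D_\kappa^{-1}VD_\kappa\bar V\big)<0,\tag{C.4}$$

then $n\varepsilon^*\le\varepsilon$, through profiles with a single non-optimal agent.

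*Proof.* Choose $\kappa'\in(1,\kappa)$ for which (C.4) still holds.

*Step 1: a cascade.* Given elementary matrices $E_j=I+c_jb_j^\top$ and numbers $t_j>0$, put

$$\beta_j=\sqrt{t_j}\,b_j,\qquad\zeta_j=\sqrt{t_j}\,c_j,\qquad\lambda_j=1-t_j,\qquad\mu_j=1-t_j\det E_j .$$

The function $E_j(z)=I+\zeta_j\beta_j^\top/(z-\lambda_j)$ equals $E_j$ at $z=1$. Its inverse is $I-\zeta_j\beta_j^\top/(z-\mu_j)$. Define matrices $F,B_0,\Delta$ by

$$(Fx+B_0v)_j=\lambda_jx_j+\beta_j^\top\Big(v+\sum_{k>j}\zeta_kx_k\Big),\qquad\Delta x=-\sum_k\zeta_kx_k .$$

Then $F$ and $F'=F+B_0\Delta$ are triangular, with diagonals $(\lambda_j)$ and $(\mu_j)$. Successive substitution shows that:

- $I-\Delta(z-F)^{-1}B_0=E_1(z)\cdots E_d(z)$;
- row $j$ of $(z-F)^{-1}B_0$ is $(z-\lambda_j)^{-1}\beta_j^\top E_{j+1}(z)\cdots E_d(z)$;
- column $j$ of $\Delta(z-F')^{-1}$ is $-E_d(z)^{-1}\cdots E_{j+1}(z)^{-1}\zeta_j/(z-\mu_j)$.

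For the mean-field regulator, take $E_j=\bar V_{d+1-j}$ and $t_j=\tau^j$. For the local regulator, take $E_j=V_j^{-1}$, $\lambda_1=\kappa'^{-1/2}$, and $t_j=\tau^j$ for $j\ge2$. For small $\tau$, all $\lambda_j$ and $\mu_j$ lie in $(0,1)$.

Let $W=\sum_tF^tB_0B_0^\top(F^\top)^t$ and $X=\sum_t(F'^\top)^t\Delta^\top\Delta F'^t$. These are the $L^2$ Gram matrices of the rows and columns above. We have $\|E_k^{\pm1}\|_\infty=O(1)$ and $\|E_k^{\pm1}-I\|_2=O(\sqrt{t_k})$. The functions $\beta_j/(z-\lambda_j)$ and $\zeta_j/(z-\mu_j)$ have supremum $O(t_j^{-1/2})$.

Deleting the factors with $k>j$ therefore changes row or column $j$ by $o(1)$ in $L^2$ as $\tau\to0$. For $j<k$, the remaining inner products are $O(\sqrt{t_k/t_j})$. Hence

$$W=\operatorname{diag}\Big(\frac1{1+\lambda_j}\Big)+o(1),\qquad X=\operatorname{diag}\Big(\frac{4\operatorname{pr}(E_j)}{1+\mu_j}\Big)+o(1).$$

For both regulators, $\lambda_{\max}(WX)\le\varepsilon+o(1)$. Moreover, $I-B_0^\top W^{-1}B_0$ tends to $D_{\kappa'}^{-2}$ for the local regulator and to $I$ for the mean-field one. Fix a small $\tau$, and perturb each $B_0$ slightly so that it has full column rank. All the quantities above vary continuously.

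*Step 2: the costs.* For small $\eta>0$, let $W_\eta=FW_\eta F^\top+B_0B_0^\top+\eta I$ and $P=W_\eta^{-1}$. The matrix $P^{1/2}[FP^{-1/2}\ \ B_0]$ is a strict contraction. So the quadratic form $|x|_P^2+|v|^2-|Fx+B_0v|_P^2$ is positive definite. Completing the square in $v$ writes it as $|x|_Q^2+|u|^2$, with $Q\succ0$ and

$$u=S^{1/2}v+K_*x,\qquad S=I-B_0^\top PB_0 .$$

In the variables $(x,u)$, this is identity (2.3) for a regulator with input matrix $B_0S^{-1/2}$. That regulator has $R=I$, optimal gain $K_*$, $P_*=P$ and $H=S^{-1}$. The gain $K_*+S^{1/2}\Delta$ has relative error $\lambda_{\max}(W_\eta X)$, and its function (3.1) is

$$S^{1/2}\big(I-\Delta(z-F)^{-1}B_0\big)S^{-1/2}.$$

At $\eta=0$ the contraction has orthonormal rows, so the quadratic form has rank $m$. Since $S$ remains nonsingular, $Q\to0$ as $\eta\to0$.

*Step 3: one system.* Change the state coordinates of each regulator, continuously in $\eta$, so that both have input matrix $[I_m\ \,0]^\top$. First fix a small $\eta$ for the mean-field regulator. Then take $\eta$ for the local regulator so small that its state cost is the smaller of the two. Let $\bar A$ and $\bar Q$ be the differences of the state matrices and of the state costs.

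The resulting system satisfies Condition 4.1. Its mismatch is close to $\kappa'$, and hence below $\kappa$. Give one agent the two constructed gains, and let the others be optimal. Then $nZ(1)$ is arbitrarily close to the matrix in (C.4) with $\kappa'$ in place of $\kappa$. The profile is unstable by Lemma A.1, and $\sum_i\varepsilon_i\le\varepsilon+o(1)$. □

### C.4 Proof of Theorem 4.4

Define $f(a)=\sinh\frac{\log(1+a)}{2d}$ for $a\ge0$. It is half the difference of $(1+a)^{1/(2d)}$ and $(1+a)^{-1/(2d)}$, so it is increasing and concave, with $f(0)=0$. We have $f(\xi)\le\Upsilon\le f(2\xi)$.

For fixed $K>0$, the addition formula for $\sinh$ gives

$$f(K\xi)/f(\xi)\to1\quad\text{as }\xi,d\to\infty.\tag{C.5}$$

For the asymptotic statement we pass to subsequences, so we may assume that $\xi\to\infty$ or that $\xi$ is bounded.

*Lower bound.* Consider an unstable profile with all $\varepsilon_i$ finite. Put $r_i=2d\operatorname{arsinh}\sqrt{\varepsilon_i}$ and $a_i=e^{r_i}-1$, so that $\sqrt{\varepsilon_i}=f(a_i)$. Let

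$$\mathsf a=(\operatorname{avg}a_i^2)^{1/2},\qquad\mathsf b=(\operatorname{avg}\psi(r_i)^2)^{1/2}\le\mathsf a .$$

Since $f(a)/a$ is nonincreasing and $a_i\le\sqrt n\,\mathsf a$,

$$\sum_i\varepsilon_i\ge f(\sqrt n\,\mathsf a)^2.\tag{C.6}$$

Rescale one of the two input norms so that $\bar H\preceq H\preceq\kappa\bar H$. This does not affect the conclusions of Lemma C.3. By Lemma A.1, there are $|z|\ge1$ and $\omega$ with $Z(z)\omega=0$ and $|\omega|_{\bar H}=1$.

At this $z$, put $\Phi_i=U_{M^{(i)}}^{-1}-I$ and $\Psi_i=\bar U_{N^{(i)}}-I$. A subscript $\circ$ denotes an average over $i$. With $\omega'=\omega+\Psi_\circ\omega$, the equation $Z\omega=0$ becomes

$$(I+\Phi_\circ)\omega'=-\operatorname{avg}\Phi_i(\Psi_i-\Psi_\circ)\omega=-\operatorname{avg}(\Phi_i-\Phi_\circ)\Psi_i\omega.\tag{C.7}$$

Centering a family of vectors does not increase its mean square. If $\mathsf a<1$, then Lemma C.3 and the Cauchy–Schwarz inequality give

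$$(1-\mathsf a)^2\le(1-\mathsf a)|\omega'|_H\le\sqrt\kappa\,\mathsf a^2.\tag{C.8}$$

So in every case $\mathsf a\ge1/(1+\kappa^{1/4})$, and hence $\sqrt n\,\mathsf a\ge\xi/2$. By (C.6) and concavity,

$$\sum_i\varepsilon_i\ge f(\xi/2)^2\ge\Upsilon^2/16 .$$

By (C.5), the first inequality also gives the sharp lower bound when $\xi\to\infty$.

Now let $\xi$ be bounded. We may assume $\sum_i\varepsilon_i\le\Upsilon^2$. Then (C.6) gives $\sqrt n\,\mathsf a\le2\xi$. Thus $\mathsf a\to0$ and $\sqrt\kappa\,\mathsf a^2\le4$, and (C.8) gives $|\omega'|_H=O(1)$.

Let $y=H^{-1}\bar H\omega$, so that $|y|_H\le1$. With $\Phi_i^*$ denoting the $H$-adjoint, Lemma C.3 gives

$$\Phi_i^*y=\beta_iy+y_i,\qquad\Psi_i\omega=\alpha_i\omega'+\omega_i,$$

where $|\alpha_i|,|\beta_i|\le a_i$, $\ |y_i|_H\le\psi(r_i)$ and $|\omega_i|_{\bar H}\le\psi(r_i)+a_i\mathsf a$. The last term accounts for replacing $\omega$ by $\omega'$. Take the $H$-inner product of the two ends of (C.7) with $y$. This yields

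$$1-\mathsf a-\mathsf a|\omega'|_H\le\mathsf a^2+\mathsf b\,\mathsf a|\omega'|_H+\sqrt\kappa\,\mathsf b(\mathsf b+\mathsf a^2).$$

Therefore $\sqrt\kappa\,\mathsf b^2\ge1-o(1)$. Since $\psi(r)/r$ is nondecreasing and $r_i\le2d\sqrt{\varepsilon_i}$,

$$(1-o(1))\xi^2\le\sum_i\psi(r_i)^2\le\psi\Big(2d\big(\textstyle\sum_i\varepsilon_i\big)^{1/2}\Big)^2 .$$

Because $\varrho(\xi)/\xi$ is nonincreasing, we obtain $\sum_i\varepsilon_i\ge(1-o(1))\varrho(\xi)^2/(4d^2)=(1-o(1))\Upsilon^2$.

*Upper bound by shears.* For $k>0$ and $q\ge1$, put

$$G(q)=I+(q-1)(\mathbf e_2-k\mathbf e_1)\mathbf e_2^\top,\qquad\bar G(q)=I+(q-1)(\mathbf e_1+k\mathbf e_2)\mathbf e_1^\top .$$

Both families are multiplicative in $q$, and both have price $(1+k^2)(q-1)^2/(4q)$. For $V=G(a)$ and $\bar V=\bar G(a)$, the determinant in (C.4) equals

$$n^{m-2}\big[(n-1+a)^2-(n-1)\sqrt\kappa\,k^2(a-1)^2\big].$$

Suppose $k\sqrt{n-1}\ge2$, and take $a=1+4\xi/k$. The determinant is then negative, because

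$$\big(k\sqrt{n-1}\,\kappa^{1/4}-1\big)(a-1)\ge2\sqrt{n(n-1)}>n .$$

Take $k=2$ and split each of $V,\bar V$ into $d$ equal factors. Lemma C.4 gives $n\varepsilon^*\le20f(2\xi)^2\le80\Upsilon^2$, which completes (4.2).

When $\xi\to\infty$, fix a small $k$ instead, and put $q=(4a)^{1/d}$. Give the first factor the parameter $q_1=\max\{1,q/4\}$. Give each other factor the parameter $(a/q_1)^{1/(d-1)}$, which lies in $[1,q]$. Since $4(q_1-1)^2/q_1\le(q-1)^2/q$, Lemma C.4 and (C.5) give

$$n\varepsilon^*\le(1+k^2)\sinh^2\frac{\log(4a)}{2d}=(1+k^2+o(1))\Upsilon^2 .$$

Now let $k\to0$.

*Upper bound by spirals.* Let $\xi$ be bounded, and fix $\theta>1$. Choose $w$ with $\operatorname{Im}e^w=\theta\xi$ and $|w|=\varrho(\theta\xi)\le\theta\varrho(\xi)$. Identify the plane of $\mathbf e_1,\mathbf e_2$ with $\mathbb C$, and put $w'=w/(d-1)$.

Let $\bar V_1=I$. For $j\ge2$, let $\bar V_j$ have direction $b=e^{\mathrm i(j-2)\operatorname{Im}w'}$ and send $b$ to $e^{w'}b$. For large $d$ these matrices are elementary, with price at most $(1+o(1))|w|^2/(4d^2)$. Their product satisfies $\bar V\mathbf e_1=e^w$ and $\|\bar V\|\le e^{|w|}$.

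Let $V_j$ be the conjugate of $\bar V_j$ by the quarter turn of the plane. Then $\bar V_{21}=\theta\xi$ and $V_{12}=-\theta\xi$. On the plane, $D_\kappa^{-1}VD_\kappa\bar V$ therefore has trace $-\theta^2n+O(1)$ and determinant $O(1)$. On the orthogonal complement it is the identity. The determinant in (C.4) is thus

$$n^{m-2}\big[(n-1)^2-\theta^2n(n-1)+O(n)\big],$$

which is negative for large $n$. Lemma C.4 gives $n\varepsilon^*\le(\theta^2+o(1))\Upsilon^2$. Now let $\theta\to1$.

*The consensus term.* Replace $(B,R)$ by $(\lambda B,\lambda^2R)$, and divide all gains by $\lambda$. The closed loop, the relative errors and the mismatch are unchanged, while the consensus term is divided by $\lambda^2$. Letting $\lambda\to\infty$ proves the last assertion. □
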